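\documentclass[journal,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cut}{\mathrm{cut}}

\begin{document}
\title{Minimum-Latency Federated Learning over Wireless Channels:
Optimal Approximation Schemes and the Regret of Polynomial-Time Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A round of federated learning (FL) lasts until its slowest scheduled
client has finished. We study how to assign $U$ clients to $N$ wireless
channels so that this expected maximum is minimized, while every client
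delivers its model in a prescribed fraction of the rounds. The delays of
simultaneously used links are independent and otherwise arbitrary.
Max-min matching on mean delays, the usual substitute for this problem,
can lose a factor of order $N$. We first show that an expected maximum
is, within a factor $1+\ve$, the minimum of $2^{O(1/\sqrt{\ve})}$
additive functions per scale. This yields a $(1+\ve)$-approximation that
meets the participation requirements exactly and runs in time
$2^{O(1/\sqrt{\ve})}$ times a polynomial. Under the gap exponential time
hypothesis (Gap-ETH), the order $1/\sqrt{\ve}$ is optimal as soon as
there are two types of channels. For identical channels the answer is
different: up to logarithmic factors in $U/\ve$, the optimal exponent for
additive error $\ve$ is $\ve^{-1/3}$. Finally, we consider unknown delay
distributions. Regret $\widetilde O(\sqrt{UNT})$ over $T$ rounds is
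attainable with unlimited computation, but under Gap-ETH the best
worst-case regret of a polynomial-time scheduler has order $T/\log^2T$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{ireless} federated learning (FL) trains a model through
many rounds of local computation and upload. The server aggregates when
the last scheduled client has reported or a deadline has passed, so one
slow link delays the whole round. Always using the fastest clients is
not acceptable, because the model also needs the data of the others.
A scheduler must therefore keep the largest of many random delays small,
while giving each client its share of the rounds.

Several works treat this as a bandit problem with long-term
constraints~\cite{Xia,Huang,Wei}. Our starting point is the formulation
of Wei \emph{et al.}~\cite{Wei}. There, delays depend on both the client
and the channel, and each client's participating ratio is derived from
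its data distribution and its differential privacy (DP) requirement. The
stated objective is the accumulated maximum delay, and the optimal
trade-off between latency and learning performance is left open. The
algorithms in~\cite{Wei} solve a max-min matching problem on estimated
\emph{mean} rewards, and the regret benchmarks in~\cite{Xia,Wei} are also
defined by the worst mean. More recent studies of the
trade-off~\cite{Vardhan,Lin} take the delay of a client to be a known
number.

The largest mean can be a poor guide to the mean of the largest.
Consider $N\ge2$ identical channels and two groups of $N$ clients. A
client in the first group has delay $1$ with probability $1/N$, and
delay $0$ otherwise. A client in the second group always has delay
$2/N$. Max-min matching selects the first group, whose expected latency
exceeds $1-1/e$. The second group has latency $2/N$.

Minimizing the true objective is a stochastic bottleneck assignment
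problem. Yechiali~\cite{Yechiali} reduced a version with exponential
variables to linear assignment. For general distributions, the bound
$\E\max_eX_e\le\min_\tau\{\tau+\sum_e\E(X_e-\tau)^+\}$ of Lai and
Robbins~\cite{Lai} gives the factor $e/(e-1)$, by a standard correlation
gap argument~\cite{Agrawal}. Constant factors are also known for more
general stochastic norms~\cite{Ibrahimpur}. Approximation schemes have
been obtained for the opposite task of choosing $N$ variables with the
\emph{largest} expected maximum~\cite{Chen,Mehta,Segev}. We know of no
approximation scheme for the assignment problem considered here, even
without participation requirements, and of no tight bound on its
dependence on the accuracy. On the learning side, regret of order
$\sqrt T$ is available for monotone objectives of independent
variables~\cite{Chen,Merlis,Hu}. These results assume an offline
optimization oracle, so they leave the computational question open.

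This paper answers that question. The results are as follows.
\begin{itemize}
\item We construct a distribution-free family of $2^{O(1/\sqrt\ve)}$
additive upper bounds on an expected maximum. After scaling, one of them
is always within a factor $1+\ve$. A single linear program then
approximates the entire trade-off between latency and participation.
\item For identical channels, we give a different algorithm with
additive error $\ve$, whose running time has exponent $\ve^{-1/3}$ up to
logarithmic factors.
\item We prove that, under Gap-ETH, neither power of $\ve$ can be
improved. The power $1/2$ is needed already for two channel types.
\item We obtain a bandit scheduler for the true latency, and show that
the optimal regret of polynomial-time scheduling has order $T/\log^2T$
under Gap-ETH.
\end{itemize}

The proofs use several known ideas. Enumerating linearizations is a
standard method for low-rank concave minimization~\cite{Goyal}. Our
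objective has unbounded rank, and we count its linearizations by the
adaptive partitions of Birman and Solomjak~\cite{Birman}. The algorithm
for identical channels uses Maurey's sampling argument~\cite{Pisier} and
exhaustive sampling~\cite{Arora}. Its new ingredient is that optimality
forces the sampled distributions to be close to each other. Lower bounds
on the running times of approximation schemes follow the approach
of~\cite{Marx}. The confidence analysis adapts~\cite{Merlis,Hu}, with
optimistic constraints as in~\cite{Devanur}.

Section~\ref{sec:model} defines the problem, and Section~\ref{sec:bound}
derives the additive bounds. Section~\ref{sec:sol} contains the two
algorithms and their lower bounds. Section~\ref{sec:online} evaluates
scheduling with unknown distributions, and Section~\ref{sec:concl}
concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}
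A server has $N$ channels and $U\ge N$ clients. In each round it chooses
an assignment $\ba\in\{0,1\}^{U\times N}$, which gives every channel to
one client and every client at most one channel. We write $\mathcal A$
for the set of assignments, and $e\in\ba$ when the link $e=(i,j)$ is used.

\subsection{Delay Model}
The delay $d_{i,j}$ is the time that client $i$ needs for download, local
training and upload on channel $j$, truncated at the deadline. We take
the deadline as the unit of time, so $d_{i,j}\in[0,1]$. Its distribution
function is $F_{i,j}$. The model is delivered by the deadline with
probability $s_{i,j}$.

\begin{assumption}\label{as:ind}
Delays and deliveries are independent and identically distributed over
rounds. Within a round, the links of any one assignment are independent.
\end{assumption}

Links that share a client or a channel may be dependent. This covers a
random CPU frequency for each client and random interference on each
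channel. Two channels have the same \emph{type} if they give every client
the same $F_{i,j}$ and $s_{i,j}$. The channels are \emph{identical} if
there is only one type. The expected latency of $\ba$ is
\begin{equation}\label{eq:c}
c(\ba)=\E\max_{e\in\ba}d_e
=\int_0^\infty\Big(1-\prod_{e\in\ba}F_e(x)\Big)dx .
\end{equation}

\subsection{Problem Formulation}
Client $i$ must deliver its model in at least a fraction $\beta_i$ of the
rounds. In~\cite{Wei}, data imbalance and DP affect the scheduler through
these ratios. We allow them to be arbitrary. For a probability
distribution $p$ on $\mathcal A$, the problem is
\begin{align*}
\textbf{P1:}\quad&\min_p\ \sum_{\ba\in\mathcal A}p(\ba)c(\ba),\\
\text{s.t.}\quad&\textbf{C1:}\ \sum_{\ba\in\mathcal A}p(\ba)
\sum_{j}a_{i,j}s_{i,j}\ge\beta_i,\quad\forall i .
\end{align*}
We assume that \textbf{P1} is feasible, and denote its value by $\OPT$.
Adaptive policies cannot do better in the long run. Indeed, averaging the
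law of the chosen assignment over the rounds gives a distribution $p$
with the same expected latency and delivery rates.

In the offline problem, the delay distributions have finite supports and
all data are rational, with total bit length $b$. A solution is an
explicit list of assignments and their probabilities. Throughout,
$0<\ve\le1/2$. Since $\OPT\le1$, a factor $1+\ve$ implies additive error
$\ve$.

\section{Latency Bound with Additive Link Costs}\label{sec:bound}
Let $w:[0,\infty)\to[0,1]$ be a nondecreasing step function that is
eventually $1$. It serves as a guess for the distribution function of the
latency. Define
\begin{align*}
\Phi(w)&=\int_0^\infty(1-w+w\ln w)\,dx,\\
c^w_e&=\int_0^\infty w\ln(1/F_e)\,dx ,
\end{align*}
with $0\cdot\infty=0$. Writing $F=\prod_{e\in\ba}F_e$ and
using~\eqref{eq:c}, we get
\begin{align}
\Phi(w)+\sum_{e\in\ba}c_e^w&=c(\ba)+D(w,F),\label{eq:id}\\
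D(w,F)&=\int_0^\infty\Big(F-w+w\ln\frac wF\Big)dx.\notag
\end{align}
The inequalities $1-1/y\le\ln y\le y-1$ give
\begin{equation}\label{eq:chi}
0\le F-w+w\ln\frac wF\le\frac{(F-w)^2}{F}.
\end{equation}
Thus every guess gives an upper bound on the latency that is additive
over links, and the error is quadratic in the error of the guess. The
next theorem shows that few guesses are needed.

\begin{theorem}\label{th:net}
Let $K\ge2$ be a power of two. There is a set $\mathcal W_K$ of at most
$2^{61K}$ step functions, which can be listed in time $2^{O(K)}$, with
the following property. If $F$ is the distribution function of a
nonnegative random variable with mean at most $A$, where $A>0$, then some
$w\in\mathcal W_K$ satisfies
\begin{equation}
D\big(w(\cdot/A),F\big)\le1100A/K^2 .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The construction is in Appendix~\ref{app:net}.
\end{IEEEproof}

The set $\mathcal W_K$ depends neither on the number of links nor on
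their distributions. Relative accuracy $\ve$ requires only
$K=O(1/\sqrt\ve)$. Remark~\ref{rem:uncond} will show, with no complexity
assumption, that $2^{\Omega(1/\sqrt\ve)}$ additive bounds are necessary.

\section{Solutions for Minimum-Latency Matching}\label{sec:sol}
\subsection{Heterogeneous Channels}
Let $K$ be the least power of two with $K^2\ge8800/\ve$. Let $\mathcal W$
consist of the constant function $1$ and all $w(\cdot/A)$ with
$w\in\mathcal W_K$ and $A\in\{1,2^{-1},\ldots,2^{-b}\}$. We give each
guess a share $p_w$ of the rounds and its own fractional matching:
\begin{align*}
\textbf{P2:}\quad&\min_{p_w,\,y^w_{i,j}\ge0}\ \sum_{w\in\mathcal W}
\Big(p_w\Phi(w)+\sum_{i,j}c^w_{i,j}y^w_{i,j}\Big),\\
\text{s.t.}\quad&\sum_iy^w_{i,j}=p_w,\ \forall w,j,\quad
\sum_jy^w_{i,j}\le p_w,\ \forall w,i,\\
&\sum_wp_w=1,\quad\sum_{w,j}s_{i,j}y^w_{i,j}\ge\beta_i,\ \forall i .
\end{align*}
A variable with infinite cost is fixed to zero.

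\begin{theorem}\label{th:lp}
A distribution $p$ that satisfies \textbf{\emph{C1}} exactly and has
expected latency at most $(1+\ve)\OPT$ can be computed deterministically
in time $2^{O(1/\sqrt\ve)}\poly(b)$.
\end{theorem}
\begin{IEEEproof}
If $c(\ba)=0$, the guess $w=1$ makes~\eqref{eq:id} zero. Otherwise some
link of $\ba$ has positive mean, so $2^{-b}\le c(\ba)\le1$, and one of
our scales satisfies $c(\ba)\le A\le2c(\ba)$. By Theorem~\ref{th:net},
each $\ba$ therefore has a guess $w(\ba)\in\mathcal W$ for
which~\eqref{eq:id} is at most $(1+\ve/4)c(\ba)$.

Take an optimal solution $p^\star$ of \textbf{P1}, and set
\[
p_w=\sum_{\ba:w(\ba)=w}p^\star(\ba),\qquad
y^w=\sum_{\ba:w(\ba)=w}p^\star(\ba)\,\ba .
\]
This is feasible for \textbf{P2} and has value at most $(1+\ve/4)\OPT$.

Conversely, take any feasible point of \textbf{P2}. The bipartite
matching polytope is integral, so for $p_w>0$ we can write $y^w/p_w$ as
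a convex combination of assignments in polynomial time~\cite{GLS}. Draw
$w$ with probability $p_w$, and then draw an assignment from this
combination. The resulting distribution satisfies \textbf{C1}.
By~\eqref{eq:id} and~\eqref{eq:chi}, its expected latency is at most the
objective of \textbf{P2}.

All costs are nonnegative. We round them up to rationals within a factor
$1+\ve/4$ and solve \textbf{P2}, which has size $2^{O(K)}\poly(b)$.
Finally, $(1+\ve/4)^2\le1+\ve$.
\end{IEEEproof}

The ratios $\beta_i$ occur only on the right-hand side of \textbf{P2}.
Hence the same program approximates the minimum latency for all
participation vectors at once, and the ratios may be made variables
subject to a convex training requirement. If there are no participation
requirements, it suffices to run the Hungarian algorithm once for each
$w\in\mathcal W$.

\subsection{Identical Channels}
When the channels are identical, an assignment is described by a set $S$
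of $N$ clients, and we drop the channel index. By linear programming
duality, \textbf{P1} reduces to the following problem with a price
$\lambda_i$ for each client:
\[
\textbf{P3:}\quad\min_{|S|=N}\ c(S)-\lambda(S),
\qquad\lambda(S)=\sum_{i\in S}\lambda_i .
\]
Take $1/\ve$ to be an integer, and put
\[
L=\ln(1/\ve),\quad K=\lceil\ve^{-1/3}\rceil,\quad
q=\lceil C_0KL^3\rceil ,
\]
where $C_0$ is a large absolute constant. On the grid
$\Gamma=\{0,\ve,\ldots,1-\ve\}$, define the nonincreasing functions
\[
h_i(x)=\min\{L,-\ln F_i(x)\},\qquad H_S=\sum_{i\in S}h_i .
\]
Algorithm~\ref{alg:ref} starts from a coarse guess $R$ for the function
$H_S$ of an optimal set. It solves the additive problem for the current
guess. It then corrects the function of that solution with a few of the
$h_i$, and repeats. A \emph{correction} is a sum $\sum_i\alpha_ih_i$ with
at most $2q$ nonzero coefficients, each a multiple of $\ve/(qL)$ in
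$[-U,U]$.

\begin{algorithm}[!t]
\caption{Selection by Sparse Corrections}\label{alg:ref}
\begin{algorithmic}[1]
\Require Functions $h_i$, prices $\lambda_i$, accuracy $\ve$
\For{each final segment $X$ of $\Gamma$ and each nonincreasing
$R:X\to[0,L]\cap K^{-1}\mathbb Z$}
\State \Call{Refine}{$R,0$}
\EndFor
\State \Return the recorded set with the least $c(S)-\lambda(S)$
\Procedure{Refine}{$Z,k$}
\State Score client $i$ by $\ve\sum_{x\in X}e^{-Z(x)}h_i(x)-\lambda_i$
\State Record the set $S$ of the $N$ lowest scores
\If{$k<\lceil L\rceil$}
\For{each correction $Y$}
\State Clip $H_S+Y$ to $[R,R+1/K]$ to get $Z'$
\State \Call{Refine}{$Z',k+1$}
\EndFor
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:id}
For identical channels, a distribution $p$ that satisfies
\textbf{\emph{C1}} exactly and has expected latency at most $\OPT+\ve$
can be computed deterministically in time
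\begin{equation}
(U/\ve)^{O(\ve^{-1/3}\log^4(1/\ve))}\,\poly(b).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:id}.
\end{IEEEproof}

The gain comes from the freedom to exchange any selected client for any
other. Consider the clients that the current solution wrongly omits. If
their delay distributions were very different, concavity would make some
partial exchange better than the optimum. So these distributions are
close to each other, and a small sample describes their sum. The same
holds for the wrongly included clients.

\subsection{Complexity Analysis}
We use the randomized form of Gap-ETH~\cite{DinurGap,MR}. It states that
there are constants $C,\gamma_0,\theta_0>0$ for which no randomized
algorithm running in time $O(2^{\theta_0n})$ solves the following
problem. Given a 3-CNF formula with $n$ variables and at most $Cn$
clauses, decide whether it is satisfiable or whether every assignment
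violates at least a fraction $\gamma_0$ of the clauses.

\begin{theorem}\label{th:hard}
Assume Gap-ETH. There is $\theta>0$ such that no randomized algorithm
solves \textbf{\emph{P1}} to additive error $\ve$ with probability $2/3$
\begin{enumerate}
\item in time $2^{\theta\ve^{-1/2}}\poly(b)$, even with two channel types
and $U=N=O(\ve^{-1/2})$;
\item in time $2^{\theta\ve^{-1/3}}\poly(b)$, even with identical
channels and $U=2N=O(\ve^{-1/3})$.
\end{enumerate}
Both statements hold with $s_{i,j}=1$ and any ratios $\beta_i\le N/U$.
\end{theorem}
\begin{IEEEproof}
The two reductions are in Appendix~\ref{app:hard}.
\end{IEEEproof}

The first statement matches Theorem~\ref{th:lp} up to the constant in the
exponent. The second matches Theorem~\ref{th:id} up to logarithmic
factors in the exponent. All hard instances have $U\le\poly(1/\ve)$, so
Theorem~\ref{th:id} cannot be extended to two channel types.

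\begin{remark}
The ordinary randomized exponential time hypothesis, combined with
sparsification~\cite{IPZ} and probabilistically checkable proofs of size
$n\,\poly(\log n)$~\cite{DinurPCP}, gives the lower bound
$2^{n/\poly(\log n)}$ for the gap problem above. Our reductions then give
the same powers $1/2$ and $1/3$, with a loss of $\poly(\log(1/\ve))$ in
the exponent.
\end{remark}

\section{Performance Evaluation with Unknown Delays}\label{sec:online}
We now suppose that the server knows only $\beta$ and the horizon $T$.
After choosing $\ba(t)$, it observes the truncated delay and the delivery
status of each link used. The distributions need not have finite
support. The regret is
\[
R_{\mathrm{reg}}=\E\sum_{t=1}^Tc(\ba(t))-T\cdot\OPT .
\]

\subsection{Feasibility and Regret Bound}
The scheduler works in epochs. Let $n_e$ be the number of observations of
link $e$ at the start of an epoch, and put
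\[
\Lambda=\ln(4UNT^3),\qquad\rho_e=\sqrt{\Lambda/\max\{1,n_e\}} .
\]
For each link we track $T+1$ events: a failed delivery, and
$\{d_e>k/T\}$ for $k=0,\ldots,T-1$. The empirical frequency $\hat G$ of
each event, taken as $0$ if $n_e=0$, is replaced by
\begin{equation}\label{eq:opt}
\bar G=\frac1T\Big\lfloor T\big((\sqrt{\hat G}-\rho_e)^+\big)^2
\Big\rfloor .
\end{equation}
This map is monotone, so it defines an instance of \textbf{P1} with
delays in $\{0,1/T,\ldots,1\}$. For identical channels we pool the
observations of each client, so that this instance has identical channels
too.

\begin{algorithm}[!t]
\caption{Online Minimum-Latency Scheduling}\label{alg:on}
\begin{algorithmic}[1]
\Require Ratios $\beta_i$, horizon $T$, accuracy $\ve$
\While{rounds remain}
\State Form the instance of \textbf{P1} given by~\eqref{eq:opt}
\State Compute $p$ by Theorem~\ref{th:lp} or~\ref{th:id}
\Statex\hspace{\algorithmicindent}(take any $p$ if the instance is infeasible)
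\Repeat
\State Draw $\ba(t)\sim p$ and run one FL round
\Until{some $e$ has $\max\{1,2n_e\}$ samples, or $t=T$}
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:on}
Algorithm~\ref{alg:on} solves $O(UN\log(2T))$ offline instances and
satisfies
\begin{equation}
R_{\mathrm{reg}}\le\ve T+14\Lambda\sqrt{UNT}.
\end{equation}
The expected number of models delivered by client $i$ is at least
$\beta_iT-18\sqrt{\Lambda NT}$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:on}.
\end{IEEEproof}

If the offline instances are solved exactly, the term $\ve T$ disappears.
The regret is then $\widetilde O(\sqrt{UNT})$.

\subsection{Optimal Regret in Polynomial Time}
A scheduler is \emph{polynomial-time} if its total running time is
polynomial in $U$, $T$ and the bit length of its inputs.

\begin{theorem}\label{th:poly}
\begin{enumerate}
\item There is a polynomial-time scheduler with regret $O(T/\log^2T)$
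whenever $UN\le T/\log^6T$. Under Gap-ETH, every polynomial-time
scheduler has regret $\Omega(T/\log^2T)$ for infinitely many $T$, on
instances with two channel types and $U=O(\log T)$.
\item For identical channels and $U\le\poly(\log T)$, there is a
polynomial-time scheduler with regret $O(T(\log\log T)^{15}/\log^3T)$.
Under Gap-ETH, every polynomial-time scheduler has regret
$\Omega(T/\log^3T)$ for infinitely many $T$, on instances with identical
channels and $U=O(\log T)$.
\end{enumerate}
Both schedulers meet the delivery bound of Theorem~\ref{th:on}. The
constants in the lower bounds depend on the degree of the running time.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:poly}.
\end{IEEEproof}

In particular, under Gap-ETH no polynomial-time scheduler has regret
$\poly(U)\,T^{1-\alpha}$ for a constant $\alpha>0$. Efficient logarithmic
regret for the worst mean delay therefore has no counterpart for the
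expected latency that is uniform over instances.

\section{Conclusion}\label{sec:concl}
We have determined the computation needed to minimize the expected
latency of wireless FL under participation requirements. The exponent of
the running time has order $\ve^{-1/2}$ for heterogeneous channels, and
$\ve^{-1/3}$, up to logarithmic factors, for identical channels. With
unknown delays, polynomial-time scheduling has optimal regret of order
$T/\log^2T$. The lower bounds on time and regret are conditional on
Gap-ETH. All results concern worst-case distributions. We have not
optimized the constants, which are large, and we report no experiments.
It remains open whether the dependence on $U$ in Theorem~\ref{th:id} can
be made polynomial while keeping the power $1/3$.

\appendices
\section{Proof of Theorem~\ref{th:net}}\label{app:net}
By scaling, we may take $A=1$. Put $g=1-\sqrt F$. This function is
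nonincreasing, takes values in $[0,1]$, and satisfies
$\int g\le\int(1-F)\le1$. For $I=[u,v)$, let $V(I)=g(u)-g(v)$.

\emph{Partition.} Start with $[0,K^2)$, and repeatedly halve every
interval $I$ with $|I|V(I)^2>K^{-3}$. Suppose that $n_\ell$ intervals of
length $\ell$ are halved. They are disjoint, and each has
$V(I)>\nu:=(K^3\ell)^{-1/2}$. The total decrease of $g$ is at most $1$, so
\begin{equation}\label{eq:n1}
n_\ell\le1/\nu=K(K\ell)^{1/2}.
\end{equation}
On the $j$-th of these intervals from the right, $g\ge(j-1)\nu$. Hence
$\ell\nu n_\ell(n_\ell-1)/2\le1$. Since $\ell\le K^2$, this gives
\begin{equation}\label{eq:n2}
n_\ell\le1+\sqrt2K(K\ell)^{-1/4}\le3K(K\ell)^{-1/4}.
\end{equation}
Sum~\eqref{eq:n1} over the dyadic lengths $\ell\le1/K$,
and~\eqref{eq:n2} over the others. There are at most $19.3K$ halvings, so
the final partition has at most $20K$ intervals. Consequently,
\begin{equation}\label{eq:leaf}
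\sum_I|I|V(I)^2\le20/K^2 ,
\end{equation}
where the sum is over the final intervals.

\emph{The guess.} On a final interval $I=[u,v)$, set
\[
k_I=\big\lceil K\sqrt{g(u)}\big\rceil,\quad
\bar g=(k_I/K)^2,\quad w=(1-\bar g)^2 .
\]
On $[K^2,\infty)$, set $w=1$. The function $w$ is determined by a binary
tree with at most $20K$ leaves and a nonincreasing sequence of labels
$k_I\in\{0,\ldots,K\}$. There are at most $4^{20K}$ trees and at most
$2^{21K}$ sequences for each tree. Let $\mathcal W_K$ contain the
functions given by all such pairs.

\emph{The error.} For $x\in I=[u,v)$ we have
$g(x)\le g(u)\le g(x)+V(I)$. Using $2\sqrt V/K\le V+K^{-2}$, we obtain
\begin{align*}
0\le\bar g-g(x)&\le V(I)+2\sqrt{g(u)}/K+K^{-2}\\
&\le2V(I)+2\sqrt{g(x)}/K+2K^{-2}.
\end{align*}
On $[0,K^2)$ we have $w\le F$. By~\eqref{eq:chi}, the integrand of $D$ is
therefore at most
\[
4(\sqrt F-\sqrt w)^2=4(\bar g-g)^2
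\le48\big(V(I)^2+gK^{-2}+K^{-4}\big).
\]
This also holds where $F=0$, since the integrand vanishes there.
By~\eqref{eq:leaf}, the integral over $[0,K^2)$ is at most
$48\cdot22/K^2=1056/K^2$.

On $[K^2,\infty)$, Markov's inequality gives $1-F\le K^{-2}\le1/4$. The
integrand is at most $(1-F)^2/F\le2K^{-2}(1-F)$, whose integral is at
most $2/K^2$. Adding the two parts proves the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{th:id}}\label{app:id}
We may assume that $\ve$ is smaller than an absolute constant, and it
suffices to obtain error $O(\ve)$. All implied constants are absolute.

\subsection{Notation}
Let $\hat c(S)=\ve\sum_{x\in\Gamma}(1-e^{-H_S(x)})$. Passing to the grid
changes~\eqref{eq:c} by at most $\ve$. Capping at $L$ also changes it by
at most $\ve$. Thus $|\hat c(S)-c(S)|\le2\ve$ for every $S$.

Let $S^\star$ minimize $\hat c-\lambda$ over sets of size $N$, and write
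$H^\star=H_{S^\star}$. We follow the branch of Algorithm~\ref{alg:ref}
with
\[
X=\{x\in\Gamma:H^\star(x)\le L\},\qquad R=\lfloor KH^\star\rfloor/K .
\]
On $X$, both $H^\star$ and every guess $Z$ in this branch lie in
$[R,R+1/K]$. In particular, $Z\ge0$ and $|Z-H^\star|\le1/K$.

Give $x\in X$ the mass $\ve e^{-H^\star(x)}$. The total mass is at most
$1$. Let $\|\cdot\|$ be the resulting $L^2$ norm on $X$, and
$\|\cdot\|_\Omega$ its restriction to $\Omega\subseteq X$. With
$\psi(y)=e^{-y}-1+y\ge0$, define
\[
D_Z(S)=\ve\sum_{x\in X}e^{-Z}\psi(H_S-Z)
+\ve\sum_{x\in\Gamma\setminus X}e^{-H_S}.
\]
The terms $e^{-H_S}$ cancel in $\hat c+D_Z$. Hence
\begin{equation}\label{eq:score}
\hat c(S)-\lambda(S)+D_Z(S)
\end{equation}
equals the total score of $S$ plus a constant, and the recorded set
minimizes~\eqref{eq:score}. Since $\psi(y)\le y^2$ for $|y|\le1$,
\begin{equation}\label{eq:Dstar}
D_Z(S^\star)\le e\|Z-H^\star\|^2+\ve .
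\end{equation}

\subsection{One Correction Halves the Error}
\begin{lemma}\label{lem:half}
If $\|Z-H^\star\|\le\delta$ and $\delta\ge\sqrt\ve$, then some correction
produces a guess $Z'$ with $\|Z'-H^\star\|\le\delta/2$.
\end{lemma}
\begin{IEEEproof}
Let $S$ be the set recorded for $Z$. Put $A=S^\star\setminus S$ and
$B=S\setminus S^\star$, and let $k=|A|=|B|$. If $k=0$, the zero
correction works. Assume that $k\ge1$.

\emph{Step 1: all partial exchanges are close.} Call a set $S'$ of size
$N$ \emph{intermediate} if
$S\cap S^\star\subseteq S'\subseteq S\cup S^\star$. No score in $B$
exceeds a score in $A$. Hence~\eqref{eq:score} is no larger at an
intermediate $S'$ than at $S^\star$. But $\hat c-\lambda$ is no smaller
at $S'$ than at $S^\star$. Subtracting and using~\eqref{eq:Dstar}, we get
\begin{equation}\label{eq:inter}
D_Z(S')\le D_Z(S^\star)\le4\delta^2 .
\end{equation}

Let $\Omega=\{x\in X:H_S(x)\le L+2\}$. On $X\setminus\Omega$ we have
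$H_S-Z\ge1$, so $\psi(H_S-Z)\ge1/e$. Also $e^{-Z}\ge e^{-H^\star-1}$ on
$X$. Applying~\eqref{eq:inter} to $S'=S$ shows that
\begin{equation}\label{eq:bad}
X\setminus\Omega\text{ has mass at most }4e^2\delta^2 .
\end{equation}
On $\Omega$, every intermediate set has $H_{S'}\le H_S+H^\star\le2L+2$.
The inequality $\psi(y)\ge y^2/(2+y^+)$ and~\eqref{eq:inter} give
\[
\|H_{S'}-Z\|_\Omega^2\le4e(2L+4)\delta^2 .
\]
Thus the convex hull of the functions $H_{S'}$ has diameter at most some
$r=O(\delta\sqrt L)$ in $\|\cdot\|_\Omega$.

For $i\in A$, put $v_i=h_i-H_A/k$. Given $A'\subseteq A$, fix
$B'\subseteq B$ of size $k-|A'|$, so that
$S'=(S\cap S^\star)\cup A'\cup B'$ is intermediate. Let $S''$ be obtained
by replacing $A'$ with a uniformly random subset of $A$ of the same size.
Then $\sum_{i\in A'}v_i=H_{S'}-\E H_{S''}$, which has norm at most $r$.
For any function $u$ on $\Omega$, we split $A$ by the sign of
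$\langle v_i,u\rangle_\Omega$ and obtain
\begin{equation}\label{eq:weak}
\sum_{i\in A}|\langle v_i,u\rangle_\Omega|\le2r\|u\|_\Omega .
\end{equation}

\emph{Step 2: the individual functions are close.} On $\Omega$, both
$H_A$ and $H^\star$ are nonincreasing with values in $[0,L+2]$. We can
therefore cut the ordered set $\Omega$ into $O(KL)$ runs of consecutive
points, on each of which $H_A$ varies by at most $1/K$ and $H^\star$ by
at most $1$.

Cut each run into $O(L)$ consecutive pieces, so that the first and last
are single points and adjacent pieces have sizes within a factor $10$.
For a run of at most five points, use single points. For a longer run,
use the sizes $1,2,\ldots,2^j,2^j,\ldots,2,1$ with $j$ maximal, and add
the remainder to a middle piece. There are $J=O(KL^2)$ pieces in total.
Adjacent pieces of one run have masses within a factor $10e$.

Let $P$ be the orthogonal projection onto the functions that are constant
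on each piece. Take $u$ in~\eqref{eq:weak} to be a standard Gaussian
vector in this $J$-dimensional space. Taking expectations gives
\begin{equation}\label{eq:proj}
\sum_{i\in A}\|Pv_i\|_\Omega\le\sqrt{2\pi J}\,r .
\end{equation}
If $x'<x$ lie in one run, the monotonicity of $h_i$ gives
$v_i(x)\le v_i(x')+1/(Kk)$. Suppose that $x$ lies in a piece with left
and right neighbors $I^-$ and $I^+$ in its run. Averaging over these
neighbors, we get
\[
Pv_i(I^+)-\frac1{Kk}\le v_i(x)\le Pv_i(I^-)+\frac1{Kk}.
\]
On the first and last pieces of a run, $v_i=Pv_i$. Therefore
\[
\|v_i\|_\Omega\le\big(1+2\sqrt{10e}\big)\|Pv_i\|_\Omega+\frac1{Kk}.
\]
We sum over $i$ and use~\eqref{eq:proj}. Since $\delta\ge K^{-3/2}$, we
have $1/K\le\delta\sqrt K$, and so
\begin{equation}\label{eq:strong}
\Sigma:=\sum_{i\in A}\|v_i\|_\Omega
=O\Big(r\sqrt J+\frac1K\Big)=O\big(\delta\sqrt{KL^3}\big).
\end{equation}

\emph{Step 3: sampling.} Let
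$\pi_i=1/(2k)+\|v_i\|_\Omega/(2\Sigma)$, or $\pi_i=1/k$ if $\Sigma=0$.
Draw $i_1,\ldots,i_q$ independently from $\pi$, and put
$\alpha_l=1/(q\pi_{i_l})$. The sum $\sum_l\alpha_l$ has mean $k$ and
variance at most $2k^2/q$. Since $\sum_iv_i=0$, we also have
\[
\E\Big\|\sum_l\alpha_lv_{i_l}\Big\|_\Omega^2\le2\Sigma^2/q .
\]
For $q>16$, the inequalities of Chebyshev and Markov give an outcome with
$\sum_l\alpha_l\ge k/2$ and
$\|\sum_l\alpha_lv_{i_l}\|_\Omega\le2\Sigma/\sqrt q$. Rescale the
coefficients to have sum $k$. Then
\[
\Big\|\sum_l\alpha_lh_{i_l}-H_A\Big\|_\Omega
=\Big\|\sum_l\alpha_lv_{i_l}\Big\|_\Omega\le\frac{4\Sigma}{\sqrt q}.
\]
Rounding each coefficient down to a multiple of $\ve/(qL)$ adds an error
of at most $\ve$, because $h_i\le L$. Call the result $\hat H_A$.

The derivation of~\eqref{eq:weak} is symmetric in $A$ and $B$, and
$H_B\le L+2$ on $\Omega$. So the same argument gives an approximation
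$\hat H_B$ of $H_B$. The difference $Y=\hat H_A-\hat H_B$ is a correction.

\emph{Step 4: the new guess.} We have $H^\star=H_S+H_A-H_B$. Clipping
does not increase the pointwise distance to $H^\star$, and it leaves a
distance of at most $1/K$ on $X\setminus\Omega$. By~\eqref{eq:bad}
and~\eqref{eq:strong},
\[
\|Z'-H^\star\|\le O\big(\delta\sqrt{KL^3/q}\big)+2\ve+2e\delta/K .
\]
This is at most $\delta/2$ when $C_0$ is large and $\ve$ is small, since
$\ve\le\delta\sqrt\ve$.
\end{IEEEproof}

Initially $\|R-H^\star\|\le1$. By Lemma~\ref{lem:half} and induction, some
guess at depth $j$ has error at most $\max\{2^{-j},\sqrt\ve\}$. At depth
$\lceil L\rceil$ this bound is $\sqrt\ve$. By~\eqref{eq:score}
and~\eqref{eq:Dstar}, the set $S$ recorded for that guess satisfies
\[
\hat c(S)-\lambda(S)\le\hat c(S^\star)-\lambda(S^\star)+4\ve .
\]
So Algorithm~\ref{alg:ref} solves \textbf{P3} to error $O(\ve)$.

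There are $(1/\ve)^{O(KL)}$ pairs $(X,R)$ and $(U/\ve)^{O(q)}$
corrections. The number of calls is thus
$(U/\ve)^{O(qL)}=(U/\ve)^{O(KL^4)}$. It is enough to compute scores to
precision $\ve/U$, and $H_S+Y$ to precision $\ve$ before clipping. This
adds $O(\ve)$ to~\eqref{eq:inter}, to Step~4 and to the last display,
which changes only the constants.

\subsection{Participation Requirements}
We finish with the standard approximate separation argument~\cite{KK,GLS}.
After rescaling $\ve$, we can solve \textbf{P3} to error $\ve$. The dual
of \textbf{P1} maximizes $\nu+\sum_i\beta_iz_i$ over $\nu\in\mathbb R$
and $z\ge0$, subject to
\[
\nu+\sum_{i\in S}s_iz_i\le c(S)\qquad\text{for all }|S|=N .
\]
For a target $\tau$, add the inequality $\nu+\sum_i\beta_iz_i\ge\tau$ and
run the ellipsoid method. At a point satisfying this inequality and
$z\ge0$, solve \textbf{P3} with $\lambda_i=s_iz_i$. If the constraint of
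the returned set is violated, use it as a cut. Otherwise $(\nu-\ve,z)$ is
dual feasible, so $\tau\le\OPT+\ve$, and we stop this run.

If $\tau>\OPT+\ve$, the run cannot stop in that way. It then produces
polynomially many sets whose constraints already make the dual value less
than $\tau$. By duality, \textbf{P1} restricted to these sets is feasible
and has value less than $\tau$. We try $\tau=\ve,2\ve,\ldots$ until a run
produces such sets, and solve the restricted program exactly. Its value
is at most $\OPT+2\ve$.\hfill$\square$

\section{Proof of Theorem~\ref{th:hard}}\label{app:hard}
The L-reductions of~\cite{PY} from MAX-3SAT to bounded-degree MAX-CUT have
linear size. Gap-ETH therefore gives constants $\Delta,\gamma,\theta_1>0$
for which the following holds.

\smallskip
\noindent\textbf{(H)} No randomized algorithm with running time
$2^{\theta_1n}\poly(n)$ finds, with probability $2/3$, a cut within
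$\gamma n$ of the maximum in every loopless $n$-vertex multigraph with
degrees in $[1,\Delta]$.
\smallskip

Fix such a graph. It has $m=\Theta(n)$ edges.

Both constructions divide $[0,1)$ into consecutive cells
$k=1,\ldots,M$. A nonnegative, nonincreasing sequence $h(k)$ defines a
delay whose distribution function is $e^{-h(k)}$ on cell $k$ and $1$ on
$[1,\infty)$. For every assignment, the sequences of its links will add
up to $b_k+z_k$, where $b_k$ is nonnegative, bounded by a constant, and
independent of the assignment. We give cell $k$ the length
$\ell e^{b_k}$, where $\ell=1/\sum_ke^{b_k}=\Theta(1/M)$. Then
\begin{equation}\label{eq:cells}
c=1-\ell\sum_{k=1}^Me^{-z_k}.
\end{equation}
All deliveries succeed.

\subsection{Two Channel Types}
There are $n$ channels of each type $\sigma\in\{+1,-1\}$. There is one
client for each vertex, and there are $n$ dummy clients with zero delay.
An assignment gives each vertex $v$ a sign $\sigma_v$, and every sign
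vector occurs.

List both orientations of every edge as arcs $1,\ldots,M$, where $M=2m$.
Let $o_{l,v}=1$ if $v$ is the tail of arc $l$, and $o_{l,v}=-1$ if it is
the head. Put $\xi=\ln(1+1/M)$. On a channel of type $\sigma$, vertex $v$
has the sequence
\[
h_{v,\sigma}(k)=\xi\sum_{l\ni v}
\big(2\cdot\ind\{k<l\}+(1+o_{l,v}\sigma)\ind\{k=l\}\big).
\]
Each summand is nonnegative and nonincreasing in $k$. If arc $k$ is
$(u,v)$, the sum over all clients on cell $k$ is $b_k+z_k$, with
\[
b_k=\xi\big(4(M-k)+2\big)\le4,\qquad z_k=\xi(\sigma_u-\sigma_v).
\]
In the sum in~\eqref{eq:cells}, the two arcs of an uncut edge contribute
$2$. Those of a cut edge contribute $2\cosh2\xi$. Therefore
\begin{equation}\label{eq:two}
c=1-\ell M-g\cdot\cut(\sigma),
\end{equation}
where $g=2\ell(\cosh2\xi-1)=\Theta(n^{-3})$. An assignment within
$\gamma ng=\Theta(n^{-2})$ of the minimum thus gives a cut within
$\gamma n$ of the maximum. Since $U=N$, \textbf{C1} always holds and
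$\OPT=\min_{\ba}c(\ba)$.

\subsection{Identical Channels}
There are $n$ channels, $n$ vertex clients and $n$ dummy clients. Let
$x\in\{0,1\}^n$ indicate the selected vertices. Every $x$ occurs.

Let $m'$ be the least power of two with $m'\ge m$. Let $B$ be an oriented
edge--vertex incidence matrix, padded with zero rows to size $m'\times n$.
Let $W$ be the Sylvester--Hadamard matrix of order $m'$, so that $W$ has
entries $\pm1$ and $W^\top W=m'I$. Put $M=2m'$ and
\[
C=\begin{pmatrix}WB\\-WB\end{pmatrix}.
\]
Since $Bx$ has $\cut(x)$ nonzero entries, each equal to $\pm1$, we have
\[
|C_{k,v}|\le\Delta,\quad|(Cx)_k|\le m,\quad\|Cx\|_2^2=M\cut(x).
\]
Set $C_{k,i}=0$ for dummy clients. With $\xi=\ln(1+1/(nM))$, give every
client the sequence
\[
h_i(k)=\xi\big(2\Delta(M-k)+\Delta+C_{k,i}\big).
\]
It is nonnegative and nonincreasing. The sum over the $n$ selected
clients is $b_k+z_k$, with
\[
b_k=n\xi\big(2\Delta(M-k)+\Delta\big)\le2\Delta,\qquad z_k=\xi(Cx)_k .
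\]
The values $z_k$ come in opposite pairs, and $|z_k|\le1/n$.
By~\eqref{eq:cells},
\begin{align*}
c&=1-\ell\sum_k\cosh z_k\\
&=1-\ell M-\tfrac12\ell M\xi^2\big(\cut(x)+O(1/n)\big).
\end{align*}
Here $\ell M\xi^2=\Theta(n^{-4})$. For large $n$, a selection within a
suitable $\Theta(n^{-3})$ of the minimum gives a cut within $\gamma n$ of
the maximum.

Complementing a selection changes the sign of $Cx$, so it preserves $c$.
Using an optimal selection and its complement with equal probability
gives every client the ratio $1/2$. Hence $\OPT=\min_{\ba}c(\ba)$ whenever
all $\beta_i\le1/2$.

\subsection{Completing the Reductions}
In both constructions $e^\xi$ is rational, and every exponent is a
polynomially bounded integer multiple of $\xi$. So the instances are
rational with $b=\poly(n)$. Let $\ve_n=\kappa n^{-2}$ in the first case
and $\ve_n=\kappa n^{-3}$ in the second, where $\kappa>0$ is a small
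rational constant. We have shown that
\begin{equation}\label{eq:red}
\begin{gathered}
c(\ba)\le\OPT+\ve_n\ \text{ implies that}\\
\ba\text{ gives a cut within }\gamma n\text{ of the maximum}.
\end{gathered}
\end{equation}
A solution of \textbf{P1} with error $\ve_n$ has such an assignment in
its support. For small $\theta$, either running time in the theorem
contradicts~(H).\hfill$\square$

\begin{remark}\label{rem:uncond}
The first construction also bounds the number of additive functions,
unconditionally. Take a graph of $m$ disjoint edges. Reserve for each
vertex one dummy and one channel of each type, so that the assignment is
an affine function of $\sigma$. Suppose that an affine upper bound on $c$
is within $\ve$ of $c$ at two maximum cuts $\sigma,\sigma'$ that differ
on $k$ edges. The vectors $\sigma\vee\sigma'$ and $\sigma\wedge\sigma'$
each cut $m-k$ edges, and their sum is $\sigma+\sigma'$.
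By~\eqref{eq:two}, $2gk\le2\ve$. If $m$ is a small constant times
$\ve^{-1/2}$, then $k\le m/4$. One bound thus serves at most $2^{0.82m}$
of the $2^m$ maximum cuts, and $2^{\Omega(1/\sqrt\ve)}$ bounds are needed.
\end{remark}

\section{Proof of Theorem~\ref{th:on}}\label{app:on}
The successive observations of a link are independent samples, because
$\ba(t)$ is chosen before the delays of round $t$. The relative entropy
between Bernoulli laws with means $u$ and $v$ is at least
$(\sqrt u-\sqrt v)^2$. For an event of probability $G$ and a fixed number
$n$ of samples, the Chernoff bound therefore gives
\[
\Pr\big\{|\sqrt{\hat G}-\sqrt G|>\sqrt{\Lambda/n}\big\}\le2e^{-\Lambda}.
\]
Let $\mathcal E_t$ be the event that $|\sqrt{\hat G}-\sqrt G|\le\rho_e$
for all estimates used in round $t$. It is determined before that round.
The condition is automatic if $n_e=0$. A union bound over links, events
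and sample sizes gives $\Pr(\mathcal E_t)\ge1-1/T$. Since
$\rho_e\ge T^{-1/2}$, on $\mathcal E_t$ we have
\begin{equation}\label{eq:conf}
\bar G\le G,\qquad\sqrt G\le\sqrt{\bar G}+3\rho_e .
\end{equation}

\emph{Regret.} Let $c^+$ be the expected latency when delays are rounded
up to multiples of $1/T$, so that $c\le c^+\le c+1/T$. Let $\bar c$ be the
expected latency in the estimated instance. On $\mathcal E_t$, the true
optimal distribution is feasible for that instance, and $\bar c\le c^+$.
The distribution used in round $t$ then satisfies
\begin{equation}\label{eq:optim}
\sum_{\ba}p(\ba)\bar c(\ba)\le\OPT+1/T+\ve .
\end{equation}

Fix $\ba$ and a threshold $k/T$, and let $G_e=\Pr\{d_e>k/T\}$. Put
\[
y^2=\sum_{e\in\ba}\rho_e^2,\qquad
P_e=\prod_{e'\in\ba,\,e'\ne e}(1-\bar G_{e'}).
\]
The sum $\sum_e\bar G_eP_e$ is the probability that exactly one of
several independent events occurs, so it is at most $1$. Telescoping,
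\eqref{eq:conf} and the Cauchy--Schwarz inequality give
\begin{align*}
&\prod_{e\in\ba}(1-\bar G_e)-\prod_{e\in\ba}(1-G_e)
\le\sum_{e\in\ba}(G_e-\bar G_e)P_e\\
&\qquad\le\sum_{e\in\ba}\big(6\rho_e\sqrt{\bar G_e}+9\rho_e^2\big)P_e
\le6y+9y^2 .
\end{align*}
The left side is also at most $1$, so it is at most $8y$. Averaging over
$k$ yields $c^+(\ba)\le\bar c(\ba)+8y$. Let $y_t$ be the value of $y$ for
$\ba(t)$. With~\eqref{eq:optim}, we obtain
\[
\E\,c(\ba(t))\le\OPT+\ve+2/T+8\E y_t .
\]
When link $e$ is used for the $l$-th time, the epoch rule gives
$l\le2\max\{1,n_e\}$, so $\rho_e^2\le2\Lambda/l$. Hence
\[
\sum_ty_t^2\le2\Lambda UN(1+\ln T)\le2UN\Lambda^2 ,
\]
and $\sum_ty_t\le\Lambda\sqrt{2UNT}$. Thus
$R_{\mathrm{reg}}\le\ve T+2+8\Lambda\sqrt{2UNT}$, which implies the stated
bound.

\emph{Deliveries.} On $\mathcal E_t$, the estimated delivery rate of
client $i$ under $p$ is at least $\beta_i$. By~\eqref{eq:conf}, the
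estimate of $s_e$ exceeds $s_e$ by at most $6\rho_e$. The $N$ links of
client $i$ are used at most $T$ times in total. The sum of $\rho_e$ over
these uses is therefore at most $2\sqrt{2\Lambda NT}$. The expected
number of deliveries is at least $\beta_iT-1-12\sqrt{2\Lambda NT}$, which
implies the stated bound.

Finally, each link ends at most $1+\log_2T$ epochs, which bounds the
number of offline instances.\hfill$\square$

\section{Proof of Theorem~\ref{th:poly}}\label{app:poly}
For the first upper bound, use Theorems~\ref{th:lp} and~\ref{th:on} with
$\ve=1/\log^2T$. Each offline instance takes polynomial time. If
$UN\le T/\log^6T$, then $\Lambda\sqrt{UNT}=O(T/\log^2T)$. For the second,
use Theorems~\ref{th:id} and~\ref{th:on} with
$\ve^{-1/3}=\log T/(\log\log T)^5$, for large $T$. If $U\le\poly(\log T)$,
then $\ve^{-1/3}\log^4(1/\ve)\log(U/\ve)=O(\log T)$, so the time is again
polynomial.

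For the lower bounds, take a scheduler whose running time is at most
$T^a$ times a polynomial in the other parameters, where $a\ge1$. Given an
$n$-vertex graph, build either instance of Appendix~\ref{app:hard} with
$\beta=0$. Simulate the scheduler for
\[
T=\big\lfloor2^{\theta_1n/(2a)}\big\rfloor
\]
rounds, and return the best cut among its assignments. This takes time
$2^{\theta_1n/2}\poly(n)$. Using $\poly(n)$ random bits for each delay
keeps the total variation error of the whole simulation below $1/12$.

Every term $c(\ba(t))-\OPT$ is nonnegative. Suppose that
$R_{\mathrm{reg}}\le T\ve_n/4$. By Markov's inequality, with probability
at least $3/4$ the average of these terms is at most $\ve_n$. In that case
some assignment satisfies the premise of~\eqref{eq:red}. If this regret
bound held for all graphs and all large $n$, the simulation would
contradict~(H).

So for infinitely many $n$, some instance has
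$R_{\mathrm{reg}}>T\ve_n/4$. Since $U=2n=\Theta(\log T)$, this is
$\Omega(T/\log^2T)$ for two channel types and $\Omega(T/\log^3T)$ for
identical channels.\hfill$\square$

\end{document}
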